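\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\def\Prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\ghat{\hat{g}}
\def\calC{\mathcal{C}}
\def\calF{\mathcal{F}}
\def\calS{\mathcal{S}}
\def\bfP{\mathbf{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A Short Convergence Proof for Approximate Stochastic Gradient Descent with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In offline reinforcement learning, a policy is evaluated from one recorded trajectory, so the stochastic gradients are both dependent and inexact. Dong and Tong showed that projected stochastic gradient descent still converges at rate $\tilde O(1/\sqrt T)$ for convex losses, and at rate $\tilde O(1/T)$ when the mean update is contractive. We give a short, self-contained proof of both results. We write the noise at the current iterate as the sum of its past increments and condition each increment on the time at which it appeared. This bounds the total bias by the mixing time times the length of the path of the iterates, with no time lag to tune and no Poisson equation to solve. Both rates then follow from one inequality. The bounds also improve: for mixing time $\tau$, the term $\tau^2(\log T)^3/T$ in the contractive case becomes $\tau\log T/T$, and the logarithm in the convex case disappears.
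\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) seeks the value of a target policy from data that another policy has already produced. Stochastic gradient descent (SGD) and temporal difference (TD) learning suit this task because they read one transition at a time. Their textbook analysis does not apply, for two reasons. Consecutive transitions are dependent, and the update direction contains model quantities that must themselves be estimated.

Dong and Tong \cite{dong2022} handle both difficulties for the iteration
\begin{equation}\label{eq:iter}
\theta_{t+1}=\bfP_{\calC}(\theta_t-\eta_t\ghat_t),\qquad t\geq1.
\end{equation}
Here $\bfP_\calC$ is the projection onto a closed convex set, $z_t$ is a Markov chain, and $\ghat_t$ approximates a direction $g(\theta_t,z_t)$. Their main result is an $\tilde O(1/T)$ mean-square bound when the average of $g$ is contractive (their Theorem 2). It comes with an $\tilde O(1/\sqrt T)$ bound for convex losses (their Theorem 1) and an application to policy evaluation (their Theorem 3). In this work, we prove all three by a simpler argument, and we keep their numbering. Their subsequent results on value function error and policy iteration are separate matters and are not revisited.

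\subsection{Related literature and our contribution}

\paragraph{Conditioning at a lag}
The obstacle in any such analysis is that $\theta_t$ and $z_t$ are correlated, which biases the update. The usual remedy separates them by a lag of $m$ steps \cite{duchi2012,agarwal2013,bhandari2018,srikant2019,even2023,mitra2024}; see \cite{chen2026} for a recent survey. One bounds the movement of the iterate during the lag, bounds the dependence that remains, treats the first or last $m$ steps separately, and chooses $m$ to balance the errors. The proof in \cite{dong2022} is of this type. In the contractive case it splits the update into five terms, unrolls a recursion with exponential weights, and rearranges one of the resulting sums into three more. The most economical version we know is that of Bhandari, Russo and Singal \cite{bhandari2018} for projected TD. We borrow their idea of treating the bias as a single scalar Lipschitz function of $\theta$.

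\paragraph{The Poisson equation}
The other standard remedy writes the noise as $v-Qv$, where $Q$ is the transition kernel \cite{benveniste1990,karimi2019}; a recent example is \cite{lee2026}. One constructs $v$, proves that it is bounded and Lipschitz in $\theta$, splits off a martingale, and sums the remainder by parts. The boundary terms and the changes in the iterates and in the weights are then estimated. The martingale is valuable for high-probability bounds, but it is not needed for bounds in expectation.

\paragraph{Telescoping over the past}
Our contribution is to replace either procedure by one telescoping sum (Lemma \ref{lem:bias}). Each past step changes the noise function by a small amount with stationary mean zero, and the chain forgets that change geometrically fast. The proof is the single display \eqref{eq:key}. It has no free parameter, no initial phase, no auxiliary equation and no remainder term. It is related to the Poisson method, since the geometric series that we sum is the one that would bound $v$. The principle of charging each past change at a geometrically decaying rate is also familiar from Markov decision processes with slowly changing policies \cite{evendar2009}. We have not seen it used in this form for \eqref{eq:iter}.

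\paragraph{Online gradient descent}
The rest of the proof is the regret calculation of Zinkevich \cite{zinkevich2003}, together with the cancellation that Hazan, Agarwal and Kale \cite{hazan2007} use for strongly convex losses. The idea of combining regret with stability of the iterates for dependent data appears in \cite{duchi2012,agarwal2013}. We observe that the recursive step size rule of \cite{dong2022} keeps $1/\eta_t-1/\eta_{t-1}$ in exactly the range that this cancellation needs, with enough room to absorb the estimation error. So there is no recursion to unroll, and one inequality (Lemma \ref{lem:master}) covers both the convex and the contractive case.

Our bounds are sharper than those of \cite{dong2022}, but our claim concerns the proof. Linear dependence on the mixing time is already known in related settings \cite{bhandari2018,even2023,beznosikov2023}. Mirror descent with dependent data is also the subject of the recent preprints \cite{biyikoglu2026,fort2026}, whose proofs are not part of the comparison above.

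\subsection{Problem Setting}
Let $(z_t)_{t\geq1}$ be a Markov chain with respect to a filtration $(\calF_t)$. It takes values in a Polish space and has kernel $Q$, stationary law $\mu$, and an arbitrary initial law. We use the convention $\|\nu-\mu\|_{TV}=\sup_A|\nu(A)-\mu(A)|$. Thus $|\nu h-\mu h|\leq2\|\nu-\mu\|_{TV}\|h\|_\infty$, where $\mu h=\int h\,d\mu$ and $\|h\|_\infty=\sup_z|h(z)|$.

\begin{definition}
An integer $\tau\geq1$ is a mixing time if $\|Q^\tau(z,\cdot)-\mu\|_{TV}\leq1/4$ for every $z$.
\end{definition}

In \eqref{eq:iter}, $\theta_1\in\calC\subset\R^d$ and the step sizes $\eta_t>0$ are deterministic. The algorithm does not look ahead, that is, $\theta_t$ is $\calF_t$-measurable. The function $g$ is measurable, and we write
\[
\bar g(\theta)=\int g(\theta,z)\,\mu(dz),\qquad \bar\theta_T=\frac1T\sum_{t=1}^T\theta_t,\qquad
\Delta_1=\frac1{\eta_1},\qquad \Delta_t=\frac1{\eta_t}-\frac1{\eta_{t-1}}\quad(t\geq2).
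\]
The norm $\|\cdot\|$ is Euclidean.

\begin{definition}
For $c>0$, $\bar g$ is a $c$-contraction towards $\theta^*$ if $\langle\bar g(\theta),\theta-\theta^*\rangle\geq c\|\theta-\theta^*\|^2$ for all $\theta\in\calC$.
\end{definition}

\section{Policy Evaluation Algorithms}\label{sec:alg}
This section recalls the three algorithms of \cite{dong2022}. They are needed only for Theorem \ref{thm:pe}.

\subsection{The loss function}
A Markov decision process with state space $\calS$ is run under a behavior policy $b$. This produces transitions $z_t=(s_t,a_t,r_t,s_{t+1})$, and the states have stationary law $\mu^b$. The value function of a target policy $\pi$ is modeled as $\varphi(s)^T\theta$. For the long-run average reward, $\gamma=1$ and the average reward is modeled as $\zeta^T\theta$. For the discounted reward, $\gamma\in(0,1)$ and $\zeta=0$. Let $\xi^\pi(s)$ and $\phi^\pi(s)$ be the means of the reward $r$ and of the next feature $\varphi(s')$ after one step of $\pi$ from $s$. The Bellman residual $\delta$ and the loss $l$ are given by
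\[
w(s)=\gamma\phi^\pi(s)-\varphi(s)-\zeta,\qquad
\delta(\theta,s)=\xi^\pi(s)+w(s)^T\theta,\qquad
l(\theta)=\frac12\sum_s\mu^b(s)\delta(\theta,s)^2.
\]
As in \cite{dong2022}, some $\theta^*$ is assumed to solve the Bellman equation $\delta(\theta^*,\cdot)=0$.

\subsection{Direct-SGD, TD-SGD, and TD(0)}
For $z=(s,a,r,s')$, put $\rho(z)=\pi(a|s)/b(a|s)$ and $\tilde w(z)=\gamma\varphi(s')-\varphi(s)-\zeta$. The three directions are
\begin{equation}\label{eq:dir}
g(\theta,z)=
\begin{cases}
\delta(\theta,s)\,w(s) & \text{(direct-SGD)},\\[2pt]
\rho(z)\,\delta(\theta,s)\,\tilde w(z) & \text{(TD-SGD)},\\[2pt]
-\dfrac{\rho(z)}{\mu^b(s)}\,\bigl(r+\tilde w(z)^T\theta\bigr)(\varphi(s)+\zeta) & \text{(TD(0))}.
\end{cases}
\end{equation}
Each algorithm runs \eqref{eq:iter}, with $\ghat_t$ obtained from $g(\theta_t,z_t)$ by substituting estimates based on $z_1,\dots,z_t$. The estimate $\hat\mu^b_t(s)$ is the empirical frequency of $s$. The estimates $\hat\xi^\pi_t(s)$ and $\hat\phi^\pi_t(s)$ are the empirical means of $r$ and $\varphi(s')$ at each pair $(s,a)$, averaged over $a\sim\pi(\cdot|s)$. An empty mean is taken to be zero.

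\section{Finite-time analysis}
We first state the bounds for the generic iteration and then specialize them to policy evaluation. The appendices contain complete proofs.

\subsection{The generic iteration with dependent data}

\begin{assumption}\label{as:mix}
The chain $z_t$ has a mixing time $\tau$.
\end{assumption}

\begin{assumption}\label{as:err}
We have $\|\ghat_t-g(\theta_t,z_t)\|\leq e_t$ for square-integrable random variables $e_t$.
\end{assumption}

\begin{assumption}\label{as:bound}
We have $\theta^*\in\calC\subset\{\theta:\|\theta\|\leq C_1\}$ and $\E\|\ghat_t\|^2\leq C_0^2$. For every $z$, the map $g(\cdot,z)$ is $G$-Lipschitz on $\calC$ and has norm at most $C_0$ there.
\end{assumption}

These are Assumptions 1--3 of \cite{dong2022}, except that $\ghat_t$ need only be bounded in mean square. As in the proofs there, $C_0$ bounds Euclidean norms. A coordinatewise bound would be multiplied by $\sqrt d$.

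\begin{theorem}\label{thm:convex}
Let Assumptions \ref{as:mix}--\ref{as:bound} hold, let $\bar g=\nabla l$ for a convex function $l$, and let $\eta_t$ be nonincreasing. Then
\[
\E l(\bar\theta_T)-l(\theta^*)=O\left(\frac1T\left(\tau\sum_{t=1}^T\eta_t+\frac1{\eta_T}+\sum_{t=1}^T\E e_t\right)\right),
\]
with an implied constant polynomial in $C_0,C_1,G$. In particular, the bound is $O(1/\sqrt T)$ when $\eta_t=\eta_1/\sqrt t$, $\tau=O(1)$ and $\E e_t=O(1/\sqrt t)$.
\end{theorem}

Theorem 1 of \cite{dong2022} has $\tau\log T$ in place of $\tau$. Convexity and monotone step sizes are implicit in that statement and are used in its proof.

For a $c$-contraction, the step sizes prescribed in \cite{dong2022} are
\begin{equation}\label{eq:step}
\eta_1\in[1/c,2/c],\qquad \eta_{t+1}=\eta_t\exp(-c\eta_t/2).
\end{equation}

\begin{theorem}\label{thm:contract}
Let Assumptions \ref{as:mix}--\ref{as:bound} hold and let $\bar g$ be a $c$-contraction towards $\theta^*$. Use the step sizes \eqref{eq:step}, or any others with $c/2\leq\Delta_t\leq c$ for all $t$. Then, for $T\geq2$,
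\[
\E\|\theta_T-\theta^*\|^2=O\left(\frac{\tau\log T}{T}+\frac1T\sum_{t=1}^T\E e_t^2\right),
\]
with an implied constant polynomial in $C_0,C_1,G,1/c$. In particular, the bound is $O(\log T/T)$ when $\tau=O(1)$ and $\E e_t^2=O(1/t)$.
\end{theorem}

Theorem 2 of \cite{dong2022} has $\tau^2(\log T)^3$ in place of $\tau\log T$. The constant in its proof likewise contains powers of $1/c$.

\subsection{Consequences for policy evaluation}

\begin{assumption}\label{as:bound2}
The rewards, the features and the set $\calC$ are bounded, and $\theta^*\in\calC$.
\end{assumption}

\begin{assumption}\label{as:mix2}
Under $b$, the state chain $s_t$ is irreducible and has a mixing time $\tau$.
\end{assumption}

\begin{assumption}\label{as:err2}
The three errors $|\hat\xi^\pi_t(s_t)-\xi^\pi(s_t)|$, $\|\hat\phi^\pi_t(s_t)-\phi^\pi(s_t)\|$ and $|1/\hat\mu^b_t(s_t)-1/\mu^b(s_t)|$ are at most $\tilde e_t$, where $\E\tilde e_t^2=O(1/t)$.
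\end{assumption}

These correspond to Assumptions 4--6 of \cite{dong2022}. That paper assumes an error bound for the estimated laws of $r$ and $s'$, and uses it only to bound the first two errors in Assumption \ref{as:err2}. We assume just that consequence.

\begin{theorem}\label{thm:pe}
Let Assumptions \ref{as:bound2}--\ref{as:err2} hold, and let $\pi(a|s)\leq C\mu^b(s)b(a|s)$ for all $s,a$. With $\eta_t=\eta_1/\sqrt t$, direct-SGD and TD-SGD satisfy
\[
\E l(\bar\theta_T)-l(\theta^*)=O(1/\sqrt T).
\]
Suppose in addition that $l$ is $c$-strongly convex (for direct-SGD and TD-SGD), or that $\bar g$ is a $c$-contraction towards $\theta^*$ (for TD(0)). Then the step sizes \eqref{eq:step} give, for $T\geq2$,
\[
\E\|\bar\theta_T-\theta^*\|^2=O(\log T/T),\qquad \E l(\bar\theta_T)-l(\theta^*)=O(\log T/T).
\]
The implied constants depend on $\gamma\in(0,1]$ only through $c$ and the constants in the hypotheses.
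\end{theorem}

The corresponding rates in \cite{dong2022} are $\log T/\sqrt T$ and $(\log T)^3/T$.

\section{Conclusion}
For bounds in expectation, Markovian data add one term to the analysis of online gradient descent: the mixing time multiplied by the expected path length of the iterates. A telescoping sum is enough to prove this. The convex rate, the contractive rate and the policy evaluation guarantees of \cite{dong2022} then follow in sharper form.

\appendix

\section{Proof of the auxiliary results}
Assumptions \ref{as:mix}--\ref{as:bound} hold throughout this appendix. Write $x_t=\theta_t-\theta^*$ and $u_t=\E\|x_t\|^2$, and note that $\|x_t\|\leq2C_1$. Define the noise function
\[
F(\theta,z)=\langle\bar g(\theta)-g(\theta,z),\theta-\theta^*\rangle .
\]
It has $\mu$-mean zero for each $\theta$ and vanishes at $\theta=\theta^*$. Its first factor is $2G$-Lipschitz with norm at most $2C_0$, so $F(\cdot,z)$ is $L$-Lipschitz on $\calC$ with $L=2C_0+4GC_1$.

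\begin{lemma}\label{lem:bias}
With the convention $\theta_0=\theta^*$,
\[
\sum_{t=1}^T\E F(\theta_t,z_t)\leq2\tau L\sum_{j=1}^T\E\|\theta_j-\theta_{j-1}\|.
\]
\end{lemma}

\begin{proof}
If $h$ is bounded and $\mu h=0$, then $\|Q^\tau h\|_\infty\leq\frac12\|h\|_\infty$ by the definition of $\tau$. Since $Q$ preserves $\mu$-means and does not increase $\|\cdot\|_\infty$, it follows that $\|Q^kh\|_\infty\leq2^{-\lfloor k/\tau\rfloor}\|h\|_\infty$ for all $k\geq0$.

Now write $F(\theta_t,\cdot)=h_1+\dots+h_t$, where $h_j=F(\theta_j,\cdot)-F(\theta_{j-1},\cdot)$. The function $h_j$ is determined by $\calF_j$, has $\mu$-mean zero, and satisfies $\|h_j\|_\infty\leq L\|\theta_j-\theta_{j-1}\|$. Conditioning $h_j(z_t)$ on $\calF_j$ gives
\begin{equation}\label{eq:key}
\E F(\theta_t,z_t)=\sum_{j=1}^t\E\,(Q^{t-j}h_j)(z_j)\leq L\sum_{j=1}^t2^{-\lfloor(t-j)/\tau\rfloor}\,\E\|\theta_j-\theta_{j-1}\|.
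\end{equation}
Sum over $t$ and use $\sum_{k\geq0}2^{-\lfloor k/\tau\rfloor}=2\tau$.
\end{proof}

\begin{lemma}\label{lem:master}
Let $K=C_0^2+4L(C_0+2C_1)$. For any positive step sizes,
\begin{equation}\label{eq:master}
\frac{u_{T+1}}{\eta_T}+2\sum_{t=1}^T\E\langle\bar g(\theta_t),x_t\rangle
\leq\sum_{t=1}^T\Bigl(\Delta_tu_t+2\E\bigl[e_t\|x_t\|\bigr]\Bigr)+K\tau\Bigl(1+\sum_{t=1}^T\eta_t\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Projection onto $\calC$ does not increase the distance to a point of $\calC$. Therefore
\[
\|x_{t+1}\|^2\leq\|x_t\|^2-2\eta_t\langle\ghat_t,x_t\rangle+\eta_t^2\|\ghat_t\|^2
\qquad\text{and}\qquad
\E\|\theta_{t+1}-\theta_t\|\leq C_0\eta_t .
\]
By Assumption \ref{as:err}, $\langle\ghat_t,x_t\rangle\geq\langle\bar g(\theta_t),x_t\rangle-F(\theta_t,z_t)-e_t\|x_t\|$. Hence
\[
2\E\langle\bar g(\theta_t),x_t\rangle\leq\frac{u_t-u_{t+1}}{\eta_t}+2\E\bigl[e_t\|x_t\|\bigr]+C_0^2\eta_t+2\E F(\theta_t,z_t).
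\]
Sum over $t\leq T$. The first term on the right sums to $\sum_t\Delta_tu_t-u_{T+1}/\eta_T$. By Lemma \ref{lem:bias}, the last term sums to at most $4\tau L(2C_1+C_0\sum_t\eta_t)$. Since $\tau\geq1$, this gives \eqref{eq:master}.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}
\begin{proof}
Convexity gives $l(\theta_t)-l(\theta^*)\leq\langle\bar g(\theta_t),x_t\rangle$. Since $\Delta_t\geq0$, we have $\sum_{t\leq T}\Delta_tu_t\leq4C_1^2/\eta_T$. By Jensen's inequality and \eqref{eq:master},
\[
T\bigl(\E l(\bar\theta_T)-l(\theta^*)\bigr)\leq\frac{2C_1^2}{\eta_T}+2C_1\sum_{t=1}^T\E e_t+\frac{K\tau}2\sum_{t=1}^T\eta_t+\frac{K\tau}2 .
\]
To absorb the last term, note that $A:=1/\eta_T+\tau\sum_{t\leq T}\eta_t\geq1/\eta_T+\tau T\eta_T\geq2\sqrt{\tau T}$. If $\tau\leq T$, then $\tau\leq A/2$ and the claim follows. If $\tau>T$, then $\|\nabla l\|\leq C_0$ bounds the left side directly by $2C_0C_1T\leq C_0C_1A$.
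\end{proof}

\section{Proof of Theorem \ref{thm:contract}}
\begin{proof}
The rule \eqref{eq:step} satisfies $c/2\leq\Delta_t\leq c$. For $t=1$ this is the condition on $\eta_1$. After that, $y=c\eta_t/2$ lies in $(0,1]$, and $\Delta_{t+1}=\frac c2\cdot\frac{\exp(y)-1}{y}$ with $y\leq\exp(y)-1\leq2y$.

In \eqref{eq:master}, use the three bounds
\[
2\E\langle\bar g(\theta_t),x_t\rangle\geq2cu_t,\qquad
\Delta_tu_t\leq cu_t,\qquad
2\E\bigl[e_t\|x_t\|\bigr]\leq cu_t+\frac1c\E e_t^2 .
\]
The terms $u_1,\dots,u_T$ cancel. Since $\Delta_t\geq c/2$, we have $\eta_t\leq2/(ct)$, and so
\[
u_{T+1}\leq\frac2{cT}\left(K\tau\Bigl(1+\frac2c(1+\log T)\Bigr)+\frac1c\sum_{t=1}^T\E e_t^2\right).
\]
Replacing $T$ by $T-1$ gives the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:pe}}
\begin{proof}
We first check Assumptions \ref{as:mix}--\ref{as:bound}. Given the past, the transition $z_t$ is drawn from $s_t$ by a fixed kernel, which maps $\mu^b$ to the stationary law $\mu$ of the transitions. Kernels do not increase total variation distance, and $z_t$ contains $s_{t+1}$. Hence $z_t$ is a Markov chain with mixing time $\tau+1$.

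The hypothesis on $\pi$ gives $\rho(z)\leq\rho(z)/\mu^b(s)\leq C$. So each direction in \eqref{eq:dir} is affine in $\theta$ with bounded coefficients, and is therefore bounded and Lipschitz on $\calC$. For $\theta\in\calC$, the two SGD directions are polynomials of degree at most two in $(\xi^\pi(s),\phi^\pi(s))$ with bounded coefficients. These two quantities and their estimates are bounded, being averages of bounded terms. The TD(0) direction is $1/\mu^b(s)$ times a bounded vector. In all three cases we may thus take $e_t$ to be a constant multiple of $\tilde e_t$. It follows that $\E e_t^2=O(1/t)$, $\E e_t=O(1/\sqrt t)$, and $\E\|\ghat_t\|^2\leq2\sup\|g\|^2+2\E e_t^2=O(1)$. These bounds use $\gamma$ only through $0<\gamma\leq1$.

Under $b$ we have $\E[\rho(z)\tilde w(z)\mid s]=w(s)$. So both SGD directions have mean $\bar g(\theta)=\sum_s\mu^b(s)\delta(\theta,s)w(s)=\nabla l(\theta)$. As $l$ is convex, Theorem \ref{thm:convex} gives the first claim.

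If $l$ is $c$-strongly convex, then $\nabla l$ is a $c$-contraction because $\nabla l(\theta^*)=0$. For TD(0), contraction is assumed. In either case, Theorem \ref{thm:contract} and the boundedness of $u_1$ give $u_t=O(\log T/t)$ for $1\leq t\leq T$. By Minkowski's inequality,
\[
\bigl(\E\|\bar\theta_T-\theta^*\|^2\bigr)^{1/2}\leq\frac1T\sum_{t=1}^T\sqrt{u_t}=O\bigl(\sqrt{\log T/T}\bigr).
\]
Finally, $\delta(\theta,s)=w(s)^T(\theta-\theta^*)$, so $l(\bar\theta_T)-l(\theta^*)\leq\frac12\sup_s\|w(s)\|^2\,\|\bar\theta_T-\theta^*\|^2$.
\end{proof}

\end{document}
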